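# Partially-shared Imaging Regression: Exact Minimax Rates and Polynomial-Time Integration across Heterogeneous Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

In partially-shared imaging regression, the coefficient images of $T$ data sources are weighted combinations of $R$ piecewise constant components. Sui, Xu, Li, Bai and Qu (2025) stated an error bound for this model that grows polynomially with the number of pixels and needs at least as many subjects as pixels in every source. We determine the minimax rate up to constants, including its dependence on the sharing pattern. The rate is logarithmic in the number of pixels and involves neither the size nor the conditioning of the factors. We also give a polynomial-time estimator that needs no initial estimate and no signal-strength condition. Its error exceeds the minimax rate for unrestricted weights by a term proportional to the isoperimetric ratio of the components. This term is negligible for regular shapes, and it is necessary up to logarithms under the bipartite planted clique conjecture. For Gaussian images, polylogarithmically many subjects per source suffice when enough sources share each component.

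*Keywords:* Data integration, Minimax rate, Scalar-on-image regression, Statistical-computational gap.

## 1 Introduction

Neuroimaging studies of Alzheimer's disease relate a cognitive score to an image with thousands of pixels, often with only a few hundred subjects per diagnostic group. The groups are too different to be pooled and too small to be analyzed well alone. The PArtially-shared Imaging Regression (PAIR) model of Sui et al. (2025) therefore writes each group's coefficient image as a combination of common spatial components.

Our goal is to determine how much can be gained from this structure, and how much of the gain is available in polynomial time. The existing theory leaves both questions open. Its upper and lower bounds differ by powers of the image size, its design condition excludes $n<pq$, and its estimator is a global minimizer of a nonconvex objective.

We propose a complexity-penalized estimator for the first question and a grow-and-prune algorithm for the second. The algorithm finds new weight directions from a coarse view of the images. It resolves fine boundaries along the directions it has already found.

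Previous studies treat the spatial and the shared structure separately. For one image, total variation (TV) regularization was analyzed by Hütter and Rigollet (2016) and Wang and Zhu (2017), and Xu and Fan (2021) gave an efficient method for gradient-sparse regression. For shared subspaces without spatial structure, see Niu et al. (2024) and Cai et al. (2026). Li and Li (2026) obtain minimax bounds when individual coefficients are partially shared. Closest to our problem are sparse reduced-rank regression (Bunea et al., 2012; Ma et al., 2020) and products of sparse matrices (Klopp et al., 2019). The former uses one design for all responses, and the efficient method of Ma et al. assumes singular values of a common order. The bounds of Klopp et al. for real-valued factors assume boundedness and leave a logarithmic gap. Computational barriers for sparse and structured principal components appear in Berthet and Rigollet (2013) and Wang et al. (2023).

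Several of our ingredients come from earlier work:

- penalized model selection (Birgé and Massart, 2001);
- reduction of a graph to a path (Padilla et al., 2018) and Haar approximation of bounded-variation images (Cohen et al., 1999);
- screening before a singular value decomposition (Johnstone and Lu, 2009);
- alternation of head and tail approximations (Hegde et al., 2015) and per-source refitting on fresh samples (Collins et al., 2021);
- Gaussianization of planted cliques (Ma and Wu, 2015; Brennan et al., 2018).

Theoretically, we obtain matching upper and lower bounds with no logarithmic gap (Theorems 1 and 2). We prove a polynomial-time guarantee for source-specific designs and arbitrary singular values (Theorem 3). We extend it to sources that are individually too small to identify their own images (Theorem 4). Finally, we show that its additional error term is conditionally unavoidable (Theorem 5).

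## 2 Problem Description

Images have size $p\times q$ with $p\le q$ and are viewed as vectors of length $N=pq$. We observe
$$Y_{ti}=\langle X_{ti},C_t^*\rangle+\varepsilon_{ti},\qquad C_t^*=\sum_{r=1}^Rw^*_{tr}B^*_r,\qquad t\in[T],\ i\in[n].$$
Let $\mathbf X_t\in\mathbb R^{n\times N}$ and $Y_t\in\mathbb R^n$ collect the data of source $t$. Let $C^*\in\mathbb R^{T\times N}$ have rows $C_t^*$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm and put $\mathrm{Err}(C)=T^{-1}\|C-C^*\|^2$.

An *edge* joins two neighboring pixels. It is *active* for an image or matrix $F$ if the two corresponding entries or columns of $F$ differ. The total variation $\|F\|_{\rm TV}$ is the sum over edges of the norms of these differences.

Sui et al. minimize
$$\frac1{2nT}\sum_t\Big\|Y_t-\mathbf X_t\sum_rw_{tr}B_r\Big\|^2+\lambda\sum_r\|B_r\|_{\rm TV}+\gamma P_\tau(W)\tag{1}$$
over $\mathcal B\times\mathcal W$. The penalty $P_\tau$ is nonnegative and vanishes when all $|w_{tr}|\ge\tau$. The class $\mathcal W$ requires $|w_{tr}|\le M_W$ and $\lambda_{\min}(W^\top W/T)\ge m_W$. The class $\mathcal B$ requires $\|B_r\|\le M_B$ and a Gram matrix with eigenvalues at least $m_B$.

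They assume $\|X_{ti}\|\le M_X$ and $\|\mathbf X_tf\|^2\ge n\kappa\|f\|^2$ for all $f$. Let $s_B$ be the sum over $r$ of the numbers of active edges of $B_r^*$. Their Theorem 1 states that
$$\mathrm{Err}(\widehat C)\lesssim\frac{s_B\lambda^2}{\kappa^2m_W}+\frac{R\gamma^2}{\kappa^2m_B\tau^2}\tag{2}$$
whenever $\lambda$ and $\gamma/\tau$ exceed thresholds proportional to the noise level $\sigma$. At those thresholds the bound becomes
$$\frac{\sigma^2M_X^2}{\kappa^2}\Big\{\frac{s_BM_W^2N^2\log(2RN/\delta)}{m_W\,nT}+\frac{RM_B^2\log(2TR/\delta)}{m_B\,n}\Big\}\gtrsim\frac{\sigma^2}{\kappa nT}\,(s_BN^3+RTN).\tag{3}$$
The last inequality uses $M_X^2\ge\kappa N$, $m_W\le M_W^2$ and $m_B\le M_B^2$. Thus (3) never improves on the bound $\sigma^2N/(\kappa n)$ for separate least squares fits. Moreover, (2) can fail by a factor of order $T$.

**Proposition 1.** *Let $p=q=3$, $n=9$, $\mathbf X_t=3\,\mathrm{Id}$, $R=1$ and $T\ge2$, and let the noise be zero. Let $B_1^*$ be the indicator of the central pixel and $W^*=(1,\frac12,\dots,\frac12)^\top$. Take $M_W=M_B=1$, $m_W=m_B=\frac14$, $\tau=\frac12$ and $\lambda=\gamma/\tau=1/(8T)$. Every minimizer of (1) has $\mathrm{Err}(\widehat C)\ge2T\lambda^2$.*

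Zero noise admits every variance proxy, so this tuning exceeds the thresholds for small $\sigma$. Bound (2) would then give $O(\lambda^2)$. We therefore work with different estimators and ask:

- **(Q1)** What is the minimax rate, and how does it depend on the sharing pattern?
- **(Q2)** When is that rate attainable in polynomial time, and with how few subjects per source?

## 3 Methodology

Below, $c,c_0,c_1$ are positive universal constants, and $c_\alpha$ depends only on the design constant $\alpha$ of Assumption 2. The values of $c$ and $c_\alpha$ may change between occurrences.

### 3.1 Coefficient Classes

Let $\nu=(R,s,s_B,k)$ be positive integers with $R\le T$, $s\le2N$, $s\le s_B\le Rs$ and $R\le k\le RT$. The class $\mathcal C(\nu)$ consists of the matrices with rows $\sum_rw_{tr}B_r$ such that:

- at most $s$ edges are active in some $B_r$;
- the numbers of active edges of the $B_r$ sum to at most $s_B$;
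- $W$ has at most $k$ nonzero entries.

No norm or eigenvalue constraint is imposed. The complexity of the class is
$$\Psi(\nu)=s\log\frac{2eN}{s}+s_B\log\frac{eRs}{s_B}+k\log\frac{eRT}{k}.$$
The three terms pay for locating the edges, assigning them to components, and learning the weights. With unrestricted sharing, that is, $s_B=Rs$ and $k=RT$, the complexity equals
$$\Phi(R,s)=s\log\frac{2eN}{s}+Rs+RT.$$

Computation depends on one further quantity, the *isoperimetric ratio*
$$\mathcal I(C)=\max\Big\{\frac qp,\ \sup_{0\ne f\in\mathrm{span}(C_1,\dots,C_T)}\frac{\|f\|_{\rm TV}^2}{\|f\|^2}\Big\}.$$
For one indicator component, the supremum is the squared perimeter divided by the area. It stays bounded for a fixed disc or polygon as the resolution grows. For $B\in\mathcal B$ it is at most $\sum_r\|B_r\|_{\rm TV}^2/m_B$.

For an integer $1\le I\le s$, let $\mathcal C_I(R,s)$ contain the matrices with rank at most $R$, at most $s$ active edges, and $\min\{s,\mathcal I(C)\}\le I$. Taking $I=s$ imposes no shape restriction, so $\mathcal C_s(R,s)=\mathcal C(R,s,Rs,RT)$.

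### 3.2 Estimation and Implementation

**Penalized estimator.** Fix an upper bound $\bar s\le2N$ on $s$, and let $c_0$ be sufficiently large. Let $\widehat C^{\rm pen}$ come within $c_0\sigma^2$ of the infimum of
$$\sum_t\|Y_t-\mathbf X_tC_t\|^2+c_0\sigma^2\Psi(\nu)$$
over all $\nu$ with $s\le\bar s$ and all $C\in\mathcal C(\nu)$.

**Pixel order and Haar basis.** We number the pixels along a Hilbert curve, as specified in Lemma 2. A *jump* of $F$ is a position $j$ at which columns $j$ and $j+1$ differ. By that lemma, $s$ active edges cause at most $2s$ jumps. For a set $\mathcal J$ of positions, $\Pi(\mathcal J)$ denotes the projection that averages over each interval cut out by $\mathcal J$.

Split $[N]$ recursively into halves whose sizes differ by at most one. To each split interval attach the unit vector that is supported on it, is constant on both halves, and sums to zero. Together with the normalized constant, these vectors form an orthonormal basis $h_1,\dots,h_N$, each with at most three jumps. For $J\subset[N]$ put $F_J=\sum_{j\in J}Fh_jh_j^\top$.

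**Grow and prune.** Given $(R,s,I)$, and with $c_1$ from Lemma 3, set
$$\beta=\frac{\sqrt\alpha}4,\qquad M=\min\{N,\lceil c_1I\beta^{-6}\rceil\},\qquad H=\Big\lceil\frac{128}\alpha\log\frac{128}\alpha\Big\rceil .$$
A *growth step* takes an iterate $C$, a gradient matrix $G\in\mathbb R^{T\times N}$ and scores $\rho_1,\dots,\rho_N$. Let $P$ project onto the column space of $C$, and let $\mathcal J$ be the jump set of $C$.

1. Choose $\mathcal J_1\supset\mathcal J$, with at most $2s$ new elements, to maximize $\|PG\,\Pi(\mathcal J_1)\|$.
2. Let $\widehat J$ index the $M$ largest scores. Form $\mathcal J'$ by adding to $\mathcal J_1$ the jumps of all $h_j$ with $j\in\widehat J$.
3. Let $P'$ project onto the span of the columns of $C$ and the $R$ leading left singular vectors of $G_{\widehat J}$.
4. Return $C+S$, where $S=P'G\,\Pi(\mathcal J')$.

*Pruning* takes the best rank-$R$ approximation, and then the best approximation of the result with at most $2s$ jumps. A *round* consists of $H$ growth steps followed by pruning. We run $K$ rounds starting from $C=0$. Two versions differ in how they form $G$ and $\rho$.

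*Full-sample version.* With $L_t$ from Assumption 2, put $y_t=L_tY_t$, $A_t=L_t\mathbf X_t$, $\mathcal AC=(A_tC_t)_{t\in[T]}$ and $\sigma_0^2=\sigma^2/(n\kappa)$. Write $\mathcal A^*$ for the adjoint. For a working noise variance $v\ge0$, use
$$G=\mathcal A^*(y-\mathcal AC),\qquad \rho_j=\|Gh_j\|^2-v\sum_t\|L_t^\top A_th_j\|^2,\qquad K=\big\lceil\log_2(2+\|y\|^2/\sigma_0^2)\big\rceil .$$
Run the algorithm for all $R\le T$ and $I\le s\le\bar s$. The estimator $\widehat C^{\rm full}$ is the output with the smallest value of $\|y-\mathcal AC\|^2+c_0\sigma_0^2\Phi(R,s)$.

*Split-sample version.* Here $(R,s,I,K)$ are given, and the data are rescaled so that $\kappa=1$. Each growth step in round $l$ uses three fresh batches, each containing
$$b_l=\Big\lfloor\frac n{6H}\Big(\frac1K+\frac1{2(K-l+1)^2}\Big)\Big\rfloor$$
subjects per source. This uses at most $n$ subjects per source in total.

The first batch refits every $C_t$ by least squares within the current row space of $C$. The second gives $G_t=b_l^{-1}\sum_iX_{ti}(Y_{ti}-\langle X_{ti},C_t\rangle)$, and the third gives $G'$ in the same way. The scores are $\rho_j=\langle Gh_j,G'h_j\rangle$. The final iterate is $\widehat C^{\rm split}$.

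Both optimizations over jump sets have objectives that are additive over intervals, so dynamic programming solves them exactly. The remaining operations are sorting and standard linear algebra. Both versions therefore take time polynomial in $n,N,T,1/\alpha$ and $K$.

## 4 Theoretical Guarantees

Except in Theorem 4, we condition on the images.

**Assumption 1.** The errors are independent, and $\mathbb Ee^{u\varepsilon_{ti}}\le e^{\sigma^2u^2/2}$ for all $u\in\mathbb R$.

**Assumption 2 (order $m$).** There are known $\kappa>0$, $\alpha\in(0,1]$ and matrices $L_t$ with $\|L_t\|_{\rm op}^2\le1/(n\kappa)$ such that
$$\alpha\|f\|^2\le\|L_t\mathbf X_tf\|^2\le\|f\|^2$$
for every $t$ and every image $f$ with at most $m$ jumps.

These assumptions are weaker than those of Sui et al. Their design condition gives Assumption 2 at every order, with $L_t$ the pseudoinverse of $\mathbf X_t$, $\alpha=1$ and the same $\kappa$. Assumption 2 also allows $n\ll N$. For Gaussian images with well-conditioned covariances, it holds with high probability with $L_t=(n\kappa)^{-1/2}\mathrm{Id}$ once $n\gtrsim m\log(eN/m)+\log T$. This follows from Vershynin (2018, Theorem 4.6.1) and a union bound over jump sets.

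**Theorem 1.** *Let $C^*\in\mathcal C(\nu)$ with $s\le\bar s$, and let Assumption 1 hold. For every design and every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\sum_t\|\mathbf X_t(\widehat C^{\rm pen}_t-C_t^*)\|^2\le c\sigma^2\{\Psi(\nu)+\log(1/\delta)\}.$$
*If Assumption 2 holds with order $4\bar s$, then on the same event*
$$\mathrm{Err}(\widehat C^{\rm pen})\le\frac{c\sigma^2}{\alpha\kappa nT}\{\Psi(\nu)+\log(1/\delta)\}.$$

In the setting of Sui et al., this replaces $s_BN^3+RTN$ in (3) by a quantity of order at most $s_B\log(eN)+RT$. The constants $M_X,M_W,M_B,m_W,m_B$ all disappear.

Sharing helps because each edge of each component is paid for once, however many sources use it. In units of $\sigma^2/\kappa$, the weights cost $R/n$ under full sharing. They cost $Rk_0\log(eT/k_0)/(nT)$ when each component enters $k_0$ sources.

**Theorem 2.** *Let the errors be $N(0,\sigma^2)$. Suppose $\|\mathbf X_tf\|^2\le n\kappa\|f\|^2$ for all $t$ and all $f$ with at most $2s$ active edges. If $s\ge8R$ and $k\ge2R$, then*
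$$\inf_{\widetilde C}\sup_{C^*\in\mathcal C(\nu)}\mathbb E\,\mathrm{Err}(\widetilde C)\ge\frac{c\sigma^2\Psi(\nu)}{\kappa nT}.$$
*When $s_B=Rs$ and $k=RT$, the supremum may be restricted to either of the following:*

1. *the class $\mathcal C_I(R,s)$, if $I\ge\max(17R,q/p)$;*
2. *the matrices with factors in $\mathcal B\times\mathcal W$, if $m_B<M_B^2$, $2m_W<M_W^2$, and $\sigma^2/(n\kappa)$ is small enough given the other parameters.*

The estimator in Theorem 1 does not depend on $\delta$, so its bound integrates to a risk bound. The two theorems thus answer (Q1): for well-conditioned designs, the minimax rate is $\sigma^2\Psi(\nu)/(\kappa nT)$. In particular, the factor $1/m_W$ in (3) is not part of the rate.

For (Q2), define
$$\Lambda(\delta)=\Phi(R,s)+I\sqrt{T\log(eN/\delta)}+\log(1/\delta).$$

**Theorem 3.** *Let $C^*\in\mathcal C_I(R,s)$ with $s\le\bar s$. Let Assumption 1 hold, and let Assumption 2 hold with order $c_\alpha\bar s$. Put $\eta=\sigma^{-2}\max_{t,i}|\mathrm{Var}(\varepsilon_{ti})-v|$. With probability at least $1-\delta$,*
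$$\mathrm{Err}(\widehat C^{\rm full})\le\frac{c_\alpha\sigma^2}{\kappa nT}\{\Lambda(\delta)+\eta IT\}.$$

The estimator is not given $R$, $s$ or $I$. A known common variance gives $\eta=0$, and the choice $v=0$ always gives $\eta\le1$.

Suppose $s\le N^{0.9}$ and $\delta=1/N$. The term in braces has the minimax order $\Phi(R,s)$ if $I\lesssim R$ and $\eta\le1$. It also does if $\eta=0$ and $I\lesssim\sqrt{Rs}$. Both conclusions hold for every $T$. For one indicator component on a square grid, the second condition says that the area is at least of order $(\text{perimeter})^{3/2}$. Note also that $\Phi\asymp\Psi$ when $R$ is bounded and $k\ge T$.

Assumption 2 requires each source to identify its own image. The next result removes this requirement. Let $\mu\ge1$ satisfy
$$\max_t\langle C_t^*,f\rangle^2\le\frac\mu T\sum_t\langle C_t^*,f\rangle^2\quad\text{for all }f.\tag{4}$$
If $W^*\in\mathcal W$, the Cauchy–Schwarz inequality shows that $\mu=RM_W^2/m_W$ works.

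**Theorem 4.** *Let $C^*\in\mathcal C_I(R,s)$ satisfy (4), and let Assumption 1 hold. Let the images $X_{ti}\sim N(0,\Sigma_t)$ be independent of each other and of the errors, where the unknown $\Sigma_t$ have eigenvalues in $[\alpha\kappa,\kappa]$. If*
$$n\ge c_\alpha K\Big\{\frac{\mu\,\Lambda(\delta/K)}T+\log\frac{TK}\delta\Big\},\tag{5}$$
*then with probability at least $1-\delta$,*
$$\mathrm{Err}(\widehat C^{\rm split})\le2^{-K}\frac{\|C^*\|^2}T+\frac{c_\alpha\sigma^2}{\kappa nT}\Lambda(\delta/K).$$

Taking $K$ logarithmic in the signal-to-noise ratio makes the first term negligible. If $R$ and $\mu$ are bounded and $T\ge(s+I^2)\log(eN)$, then $n\gtrsim K\log(TK/\delta)$ subjects per source suffice.

The effective sample size $nTm_W$ proposed by Sui et al. thus enters through the threshold (5). Some threshold of this kind is needed. If one component has equal weights in $k$ sources and zero weights elsewhere, then $\mu=T/k$, and $nT/\mu<\lfloor s/4\rfloor$ observations cannot identify its values on $\lfloor s/4\rfloor$ pixels.

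Our last theorem is conditional on the *bipartite planted clique conjecture* (Brennan and Bresler, 2020, Conjecture 2.3). Let $T$ and $N$ be polynomial in one another, and let $k=o(\sqrt T)$ and $l=o(\sqrt N)$. The conjecture concerns testing a $T\times N$ matrix of fair bits against the same matrix with a uniformly random $k\times l$ submatrix set to one. It says that no randomized polynomial-time test has vanishing error. We use the usual model of computation for such reductions, with real arithmetic and Gaussian sampling.

**Theorem 5.** *Assume this conjecture. Let $p=q$, $n=N\to\infty$ and $\mathbf X_t=\sqrt{n\kappa}\,\mathrm{Id}$, with $N(0,\sigma^2)$ errors. Let $T$ and $N$ be polynomial in one another, and let $16\le I\le s$ with $I=o(\sqrt N)$. No randomized polynomial-time estimator satisfies*
$$\sup_{C^*\in\mathcal C_I(1,s)}\mathbb E\,\mathrm{Err}(\widetilde C)=o\Big(\frac{\sigma^2}{\kappa nT}\cdot\frac{I\sqrt T}{\log^2N}\Big).$$

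In this setting, with $I\ge17R$, Theorems 2, 3 and 5 identify the best polynomial-time rate as $\sigma^2\{\Phi(R,s)+I\sqrt T\}/(\kappa nT)$, up to logarithms. They also show that the exponent in $I\lesssim\sqrt s$ is sharp. For $R=1$, $T=s$, $N=s^4$ and $I\asymp s^{1/2+a}$ with $0<a\le1/2$, efficient estimators lose a factor $s^{a-o(1)}$.

## 5 Discussion

Three quantities play separate roles in partially-shared imaging regression. The edge counts and the weight sparsity determine the minimax rate. The spread of the weights governs how small each source may be. The isoperimetric ratio determines the additional cost of efficient computation.

Several questions remain. The estimator of Theorem 1 is combinatorial, and the efficient estimators do not exploit $s_B\ll Rs$ or $k\ll RT$. Theorem 4 assumes Gaussian images and known $(R,s,I)$. Theorem 5 does not cover $I\gtrsim\sqrt N$. Our constants are not optimized, and we have not studied the algorithms numerically.

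## Appendix A. Proofs of Theorems

The proofs use Lemmas 1–4 of Section A.1. Let $\mathcal M(r,m)$ be the set of $T\times N$ matrices with rank at most $r$ and at most $m$ jumps. For given $(R,s,I)$, put
$$m_0=2s+3M,\qquad\mathcal M=\mathcal M\big((H+2)R,(H+2)m_0\big).$$
Note that $(H+2)m_0\le c_\alpha s$. We record four facts.

**(F1)** Each round starts and ends in $\mathcal M(R,2s)$, because averaging over intervals does not increase rank. A growth step adds at most $R$ to the rank and $m_0$ to the number of jumps. A refit adds nothing to either. Hence every increment $S$ and every error $C^*-C$ lies in $\mathcal M$.

**(F2)** Pruning multiplies $\|C^*-C\|$ by at most 4, since $C^*$ is feasible in both of its best approximations.

**(F3)** For a fixed jump set, $\mathcal M(r,m)$ is a quadratic image of $r(T+m+1)$ parameters. Hence $\mathcal M$ is a union of at most $e^{c_\alpha\Phi}$ quadratic images of at most $c_\alpha\Phi$ parameters. Also, the number of sets $J$ with $|J|\le M$ is at most $(eN/M)^M\le e^{c_\alpha\Phi}$.

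**(F4)** Under Assumption 1, the Hanson–Wright inequality (Rudelson and Vershynin, 2013) gives
$$|\varepsilon^\top Q\varepsilon-\mathbb E\,\varepsilon^\top Q\varepsilon|\le c\sigma^2\|Q\|_{\rm op}\big(\sqrt{x\operatorname{rank}Q}+x\big)$$
with probability at least $1-2e^{-x}$. Consider one form of rank at most $2TM$ for each $J$ with $|J|\le M$, and take $x=M\log(eN/M)+\log(2/\delta)$. With probability at least $1-\delta$, every such form deviates from its mean by at most $c_\alpha\sigma^2\|Q\|_{\rm op}\Lambda(\delta)$.

### Proof of Proposition 1

Put $a=4T\lambda=\frac12$. The choice $B_1=(1-a)B_1^*$ and $W=(1,\dots,1)^\top$ is feasible. It fits sources $2,\dots,T$ exactly, and its objective is
$$\frac{a^2}{2T}+4\lambda(1-a)=4\lambda-8T\lambda^2 .$$
For a minimizer, put $d=\|\widehat C_1-C_1^*\|$. Since $|\widehat w_{11}|\le1$, the four edges at the central pixel give
$$\|\widehat B_1\|_{\rm TV}\ge\|\widehat C_1\|_{\rm TV}\ge4(1-\sqrt2\,d).$$
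Thus $4\lambda(1-\sqrt2\,d)\le4\lambda-8T\lambda^2$, and $\mathrm{Err}(\widehat C)\ge d^2/T\ge2T\lambda^2$. ∎

### Proof of Theorem 1

*Step 1: a uniform noise bound.* A pattern for $\nu$ specifies the union of active edges, the edges allowed in each component, and the support of $W$. There are at most $e^{\Psi(\nu)}$ patterns. Deleting $j$ edges from the grid leaves at most $j+1$ connected pieces. Within a pattern, $C-C^*$ is therefore a polynomial of degree two in at most $s_B+R+k\le2\Psi(\nu)$ parameters.

Put $x=\log(1/\delta)$ and $u(C)^2=\sum_t\|\mathbf X_t(C_t-C_t^*)\|^2$. Apply Lemma 1 to each pattern with deviation parameter $x+3\Psi(\nu)$. Since $2\Psi(\nu)\ge R+s+s_B+k$, we have $\sum_\nu e^{-2\Psi(\nu)}\le1$. Hence, with probability at least $1-\delta$,
$$\Big|\sum_t\langle\varepsilon_t,\mathbf X_t(C_t-C_t^*)\rangle\Big|\le c_*\sigma\sqrt{\Psi(\nu')+x}\;u(C)$$
for all $\nu'$ and all $C\in\mathcal C(\nu')$. Here $c_*$ is universal.

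*Step 2: the basic inequality.* Write $u=u(\widehat C^{\rm pen})$, and let $\widehat\Psi$ be the selected complexity. Comparison with $C^*$ gives
$$u^2+c_0\sigma^2\widehat\Psi\le2c_*\sigma u\sqrt{\widehat\Psi+x}+2c_0\sigma^2\Psi(\nu)\le\frac{u^2}2+2c_*^2\sigma^2(\widehat\Psi+x)+2c_0\sigma^2\Psi(\nu).$$
For $c_0\ge2c_*^2$, this proves the first claim. The error has at most $4\bar s$ jumps, so Assumption 2 gives $u^2\ge\alpha n\kappa\|\widehat C^{\rm pen}-C^*\|^2$. ∎

### Proof of Theorem 2

*Step 0: sparse vectors.* We use the standard sparse lower bound, which follows from Rigollet and Tsybakov (2011, Lemma A.3) and Tsybakov (2009, Theorems 2.2 and 2.5). For $1\le a\le d$ there is a finite set $\Theta$ of $a$-sparse vectors in $\mathbb R^d$ with the following property. Any experiment indexed by $\sigma_0\Theta$ whose Kullback–Leibler divergences are at most $\|\theta-\theta'\|^2/(2\sigma_0^2)$ has minimax squared error at least $c\sigma_0^2a\log(ed/a)$.

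Take $\sigma_0^2=\sigma^2/(n\kappa)$. The divergence between $C,C'\in\mathcal C(\nu)$ is at most $\|C-C'\|^2/(2\sigma_0^2)$. It therefore suffices to embed sparse vectors in $\mathcal C(\nu)$ by affine isometries.

*Step 1: three embeddings.* Let $W^0$ be the first $R$ columns of the identity. Let $B^0\in\mathbb R^{R\times N}$ have rows $be_1,\dots,be_R$, where the $e_r$ indicate $R$ fixed anchor pixels and $b>0$. Put $u=\lfloor s/8\rfloor$, so that $s/16\le u\le N/4$. Also $R\le N/4$. A nonzero pixel activates at most four edges, so the following three families lie in $\mathcal C(\nu)$.

First, take $W^0(B^0+\Omega)$, where $\Omega$ has at most $u$ nonzero entries, all in row one and off the anchors. This contributes
$$u\log\frac{e(N-R)}u\ge cs\log\frac{2eN}s.$$

Second, take $W^0(B^0+\Omega)$, where $\Omega$ is supported on $u$ fixed non-anchor columns and has at most $a=\min(\lfloor s_B/8\rfloor,Ru)$ nonzero entries. Then $a\ge s_B/16$ and $Ru/a\ge\max\{1,Rs/(2s_B)\}$. This contributes
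$$a\log\frac{eRu}a\ge cs_B\log\frac{eRs}{s_B}.$$

Third, take $(W^0+\Omega/b)B^0$, where $\Omega$ has at most $k-R$ nonzero entries. Since $k-R\ge k/2$, this contributes at least $ck\log(eRT/k)$.

The largest of the three contributions is at least $c\Psi(\nu)$. Dividing by $T$ proves the main claim.

*Step 2: the subclasses.* In these finite families, every $f=\sum_rz_rB_r$ satisfies $\|f\|\ge b\|z\|$ and $\|f\|_{\rm TV}\le(4b\sqrt R+O(1))\|z\|$ as $b\to\infty$. For large $b$, the squared ratio is at most $17R$. This proves the first restriction.

For the second, choose $m_B<b^2<M_B^2$ and $m_W<w^2<M_W^2/2$. Let $W^0$ be $w\sqrt T$ times $R$ columns of the discrete cosine basis, whose entries are at most $\sqrt{2/T}$ in absolute value. Then $(B^0,W^0)$ is interior to $\mathcal B\times\mathcal W$. Dividing $\Omega$ by $w\sqrt T$ in the first two families keeps them isometric. All perturbations vanish as $\sigma_0\to0$, so the factors remain feasible. ∎

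### Proof of Theorem 3

We first analyze the run with the true $(R,s,I)$. Put $\xi_t=L_t\varepsilon_t$, so that $\xi$ is a sub-Gaussian vector with proxy $\sigma_0^2$. Let $\zeta^2=c_\alpha\sigma_0^2\{\Lambda(\delta)+\eta IT\}$, with $c_\alpha$ large.

*Step 1: the noise event.* By Lemma 1 and (F3), with probability at least $1-\delta/3$,
$$|\langle\xi,\mathcal AF\rangle|\le\zeta\|\mathcal AF\|\tag{6}$$
holds for all $F\in\mathcal M$, and also for all $F=(\mathcal A^*\mathcal AF')_J$ with $F'\in\mathcal M$ and $|J|\le M$. The lemma covers the second family because, for fixed $J$, it is a linear image of $\mathcal M$.

Let $Z=\mathcal A^*\xi$. For $|J|\le M$ we have $\|Z_J\|^2=\varepsilon^\top Q\varepsilon$, where $Q$ is positive semidefinite, has rank at most $TM$, and has trace $\sum_{j\in J}\sum_t\|L_t^\top A_th_j\|^2$. Assumption 2 gives $\|Q\|_{\rm op}\le1/(n\kappa)$. The mean of this form thus differs from $v\operatorname{tr}Q$ by at most $\eta\sigma_0^2TM$. By (F4), with probability at least $1-\delta/3$,
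$$\Big|\|Z_J\|^2-v\sum_{j\in J}\sum_t\|L_t^\top A_th_j\|^2\Big|\le\zeta^2\quad\text{for all }|J|\le M.\tag{7}$$

*Step 2: one growth step.* Put $\Delta=C^*-C$, $D=\mathcal A^*\mathcal A\Delta$ and $u=\|\mathcal A\Delta\|$, so that $G=D+Z$. Conditions (a) and (b) of Lemma 4 follow from Assumption 2 and (6). Condition (c) follows from (6), (7) and
$$\|G_J\|^2=\|D_J\|^2+2\langle\xi,\mathcal AD_J\rangle+\|Z_J\|^2 .$$
The events (6) and (7) are uniform, so they apply although $C$ depends on the noise.

Let $\mathcal E(C)=\|y-\mathcal AC\|^2-\|\xi\|^2=u^2+2\langle\xi,\mathcal A\Delta\rangle$. By (6),
$$u^2/2-2\zeta^2\le\mathcal E(C)\le2u^2+\zeta^2.\tag{8}$$
Since $\langle G,S\rangle=\|S\|^2\ge\|\mathcal AS\|^2$, Lemma 4 and (8) give
$$\mathcal E(C+S)\le\mathcal E(C)-\|S\|^2\le(1-\alpha/64)\,\mathcal E(C)+8\zeta^2 .$$

*Step 3: iteration.* We have $(1-\alpha/64)^H\le\alpha/128$. Using (8) at both ends of a round that starts with error $\Delta_{\rm old}$, we obtain before pruning
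$$\alpha\|\Delta\|^2\le\frac\alpha{32}\|\Delta_{\rm old}\|^2+c_\alpha\zeta^2 .$$
By (F2), the round ends with $\|\Delta_{\rm new}\|^2\le\frac12\|\Delta_{\rm old}\|^2+c_\alpha\zeta^2$.

Inequality (6) also gives $\sqrt\alpha\|C^*\|\le\|\mathcal AC^*\|\le\|y\|+\zeta$. By the choice of $K$, the output $C^\circ$ of this run satisfies $\|C^\circ-C^*\|^2\le c_\alpha\zeta^2$.

*Step 4: selection.* Write $\Phi'=\Phi(R',s')$ and $x=\log(3/\delta)$. The set $\mathcal M(R',2s')$ is a union of at most $e^{2\Phi'}$ quadratic images of at most $3\Phi'$ parameters, and $\sum_{R',s'}e^{-\Phi'}\le1$. By Lemma 1, with probability at least $1-\delta/3$, inequality (8) holds for all $(R',s')$ and all $C\in\mathcal M(R',2s')$, with $\zeta^2$ replaced by $c\sigma_0^2(\Phi'+x)$.

Take $c_0\ge2c$. Comparing the selected output with $C^\circ$ yields
$$\tfrac12\|\mathcal A(\widehat C^{\rm full}-C^*)\|^2\le2\|\mathcal A(C^\circ-C^*)\|^2+2c_0\sigma_0^2\{\Phi(R,s)+x\}\le c_\alpha\zeta^2 .$$
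Assumption 2 completes the proof. ∎

### Proof of Theorem 4

After rescaling, we may take $\kappa=1$ and write $\sigma^2$ for $\sigma^2/\kappa$. Put $\|f\|_t^2=f^\top\Sigma_tf$, $\mathcal E(C)=\sum_t\|C_t^*-C_t\|_t^2$, $\Lambda=\Lambda(\delta/K)$ and $x=\log(cHK/\delta)$.

Fix a growth step with batch size $b$, and condition on all earlier batches. By (5), $b$ exceeds any prescribed multiple, depending on $\alpha$, of $\mu\Lambda/T+R+\log T+x$. The finitely many events below each fail with probability $O(e^{-x})$, which allows a union bound over the $HK$ steps.

*Step 1: the refit.* Let $\mathcal V$ be the row space of the incoming iterate $C^{\rm in}$, and let $r=\dim\mathcal V\le HR$. Let $f_t$ be the $\|\cdot\|_t$-projection of $C_t^*$ onto $\mathcal V$. Put $E_t=\|C_t^*-f_t\|_t^2$ and $E=\sum_tE_t\le\mathcal E(C^{\rm in})$. Summing (4) over an orthonormal basis of $\mathcal V^\perp$ gives
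$$\sigma^2+\max_tE_t\le\bar v:=\sigma^2+\frac{\mu E}{\alpha T}.$$

In a $\|\cdot\|_t$-orthonormal basis of $\mathcal V$, the design of the refit is a standard Gaussian $b\times r$ matrix $Q_t$. It is independent of the residual vector $e_t=(Y_{ti}-\langle X_{ti},f_t\rangle)_i$. The refit differs from $f_t$ by
$$(Q_t^\top Q_t)^{-1}Q_t^\top e_t=\|e_t\|(Q_t^\top Q_t)^{-1}g_t,$$
where the $g_t$ are independent standard Gaussian vectors in $\mathbb R^r$.

Standard concentration gives $Q_t^\top Q_t\succeq(b/4)\mathrm{Id}$, $\|e_t\|^2\le cb\bar v$ and $\|g_t\|^2\le b$ for all $t$. It also gives $\sum_t\|g_t\|^2\le c(rT+x)$. By Pythagoras, the refitted $C$ and its error $\Delta=C^*-C$ satisfy
$$\max_t\|\Delta_t\|_t^2\le c\bar v,\qquad u^2:=\mathcal E(C)\le E+c_\alpha\bar v\Lambda/b.\tag{9}$$

*Step 2: the gradient.* Condition also on the refit, and put $D_t=\Sigma_t\Delta_t$. Condition (a) of Lemma 4 follows from the eigenvalue bounds.

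Write $X_{ti}=\Sigma_t^{1/2}g_{ti}$ and $\Sigma_t^{1/2}\Delta_t=a_t\omega_t$, where $\|\omega_t\|=1$. Put $\gamma_{ti}=\langle g_{ti},\omega_t\rangle$ and $r_{ti}=a_t\gamma_{ti}+\varepsilon_{ti}$. Then $G=D+U+V$, where
$$U_t=z_t\Sigma_t^{1/2}\omega_t,\qquad z_t=\frac1b\sum_i\gamma_{ti}r_{ti}-a_t,\qquad V_t=\frac1b\Sigma_t^{1/2}\sum_ir_{ti}(g_{ti}-\gamma_{ti}\omega_t).$$

By Bernstein's inequality, the independent variables $\min(bz_t^2/\bar v,\,b)$ have bounded sub-exponential norms. None of them is truncated, except with probability $2Te^{-cb}$. Hence $\|U\|^2\le c\bar v(T+x)/b$. Likewise, $\sum_ir_{ti}^2\le cb\bar v$ for all $t$.

Decompose $G'=D+U'+V'$ in the same way, and condition on all $\gamma_{ti}$ and $\varepsilon_{ti}$ in both batches. Then $U$ and $U'$ are fixed. The matrices $V$ and $V'$ are independent and centered Gaussian, with covariance at most $(c\bar v/b)\mathrm{Id}$.

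Put $\zeta_0^2=c_\alpha\bar v\Lambda/b$. Lemma 1, (F3), (F4) and the Gaussian tail bound give the following, for all $F\in\mathcal M$ and $|J|\le M$:
$$\|U\|,\|U'\|\le\zeta_0,\qquad|\langle V,F\rangle|\le\zeta_0\|F\|,\qquad|\langle V_J,V'_J\rangle|\le\zeta_0^2,$$
$$|\langle(D+U)_J,V'\rangle|,\ |\langle(D+U')_J,V\rangle|\le\zeta_0(\|D_J\|+\zeta_0).$$
Expanding $\sum_{j\in J}\rho_j=\langle G_J,G_J'\rangle$ shows that it differs from $\|D_J\|^2$ by at most $4\zeta_0\|D_J\|+4\zeta_0^2$. Thus conditions (b) and (c) hold with $Z=U+V$ and $\zeta=2\zeta_0$.

*Step 3: iteration.* We have $\langle D,S\rangle\ge\|S\|^2-\zeta\|S\|$, and (9) gives $u^2\le E+\zeta^2$. By Lemma 4,
$$\mathcal E(C+S)\le u^2-\|S\|^2+2\zeta\|S\|\le u^2-\tfrac12\|S\|^2+2\zeta^2\le(1-\alpha/64)E+7\zeta^2 .$$
The lower bound on $b$ gives $7\zeta^2\le\alpha E/128+c_\alpha\sigma^2\Lambda/b$. Therefore
$$\mathcal E(C+S)\le(1-\alpha/128)\,\mathcal E(C^{\rm in})+c_\alpha\sigma^2\Lambda/b .$$
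By the choice of $H$ and (F2), round $l$ gives $\|\Delta_{\rm new}\|^2\le\frac12\|\Delta_{\rm old}\|^2+c_\alpha\sigma^2\Lambda/b_l$. Finally, $b_l\ge n/\{24H(K-l+1)^2\}$, so $\sum_l2^{l-K}/b_l\le c_\alpha/n$. ∎

### Proof of Theorem 5

Take a planted clique instance with $k=\lfloor\sqrt T/\log N\rfloor$ and $l=\lfloor I/16\rfloor$.

*Step 1: from bits to Gaussians.* Let $\varphi$ be the standard normal density. Put $a=\{16\log(NT)\}^{-1/2}$ and $L(z)=\min(e^{az-a^2/2},2)$. Then
$$\pi_0:=1-\int L\varphi\le\mathbb P\Big\{N(0,1)>\frac{\log2}a-\frac a2\Big\}\le e^{-1/(8a^2)}=(NT)^{-2}.$$
Replace each one by a draw from $L\varphi/(1-\pi_0)$, and each zero by a draw from $(2-L)\varphi/(1+\pi_0)$. Rejection sampling from $\varphi$ does this in $O(\log NT)$ trials per entry, with failure probability at most $(NT)^{-2}$.

A planted entry is then within total variation $\pi_0$ of $N(a,1)$, and a fair entry is within $\pi_0$ of $N(0,1)$. Up to total variation $o(1)$, we obtain a matrix $Z$ of independent unit-variance Gaussians, with mean $a$ on the planted submatrix and zero elsewhere.

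*Step 2: from estimation to testing.* Let $Z'$ be an independent standard Gaussian matrix, and put $Z^\pm=(Z\pm Z')/\sqrt2$. Given the planted location, these two matrices are independent with a common mean $\Theta$. Under the null, $\Theta=0$. Under the alternative,
$$\|\Theta\|^2=\theta^2:=a^2kl/2\asymp I\sqrt T/\log^2N\to\infty .$$
The responses $\sigma Z^+$ follow our model with $C^*=\sigma\Theta/\sqrt{n\kappa}$. Under the alternative, this matrix has rank one, at most $4l\le s$ active edges, and $\mathcal I(C^*)\le16l\le I$.

Apply the supposed estimator to $\sigma Z^+$, and reject when $\langle\widetilde C,Z^-\rangle>\theta\|\widetilde C\|/2$. Under the null, this has probability at most $e^{-\theta^2/8}$. Under the alternative, Markov's inequality gives $\|\widetilde C-C^*\|=o_P(\|C^*\|)$. Then $\langle\widetilde C,Z^-\rangle/\|\widetilde C\|$ is conditionally Gaussian with unit variance and mean $(1-o_P(1))\theta$. Both error probabilities vanish, contradicting the conjecture. ∎

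### A.1 Technical lemmas

**Lemma 1.** *Let $\psi$ be a vector of polynomials of degree at most two on $\mathbb R^d$. Suppose $\mathbb Ee^{\langle a,\xi\rangle}\le e^{\sigma_0^2\|a\|^2/2}$ for all $a$. With probability at least $1-e^{-x}$,*
$$|\langle\xi,\psi(\theta)\rangle|\le c\sigma_0\sqrt{d+x}\,\|\psi(\theta)\|\quad\text{for all }\theta\in\mathbb R^d .$$

*Proof.* We use the random separation argument of Dudley (1978). Take $\mathcal N\ge2$ normalized nonzero values of $\psi$ at mutual distance at least $\epsilon$, where $\epsilon\le2$. A Gaussian hyperplane separates a given pair with probability at least $\epsilon/\pi$. By a union bound, some $L=d+\lceil(2\pi/\epsilon)\log\mathcal N\rceil$ hyperplanes give these points distinct sign patterns in $\{\pm1\}^L$.

By Warren (1968, Theorem 3), $L\ge d$ polynomials of degree at most two in $d$ variables realize at most $(8eL/d)^d$ such patterns. Hence $z=d^{-1}\log\mathcal N$ satisfies
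$$e^z\le8e(2+2\pi z/\epsilon)\le224\,e^{z/2}/\epsilon ,$$
so $\mathcal N\le(224/\epsilon)^{2d}$. The entropy integral of the normalized values is therefore at most $c\sqrt d$. Dudley's tail bound (Vershynin, 2018, Theorem 8.1.6), together with the tail bound at one fixed point, proves the claim. ∎

**Lemma 2.** *There is an explicit ordering of the pixels such that, for every $F\in\mathbb R^{T\times N}$:*

1. *the number of jumps is at most twice the number of active edges;*
2. *for every integer $m\ge1$, averaging over some partition into at most $m+2q/p$ intervals gives a matrix $F_1$ with $\|F-F_1\|\le148\|F\|_{\rm TV}/\sqrt m$.*

*Proof.* *Step 1: the ordering.* Duplicate grid rows and columns, each at most once, until the side lengths are the next powers of two $p'\le q'$. This at most doubles both the number of active edges and the total variation. Cut the enlarged grid into $q'/p'\le2q/p$ squares. Traverse each square by the Hilbert curve from its lower left to its lower right pixel.

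Consecutive pixels of the resulting path are neighbors, and every dyadic square is an interval of the path. Deleting the duplicates gives the ordering. Part 1 follows, since passing to a subsequence cannot increase the number of jumps. It suffices to prove part 2 on the enlarged grid.

For a set $Q$ of pixels, let $V(Q)$ be the total variation over the edges inside $Q$. Let $\bar F_Q$ be the average column over $Q$, and let $\|\cdot\|_Q$ be the norm restricted to $Q$.

*Step 2: squares.* Let $Q$ be a square of side $\ell$, and put $g(i,j)=\|F(i,j)-\bar F_Q\|$. Joining any two pixels along one row and one column gives $\sum_Qg\le\ell V(Q)$.

We have $g(i,j)\le a_i$, where $a_i$ is the mean of $g$ on row $i$ plus the variation of $F$ along that row. Similarly, $g(i,j)\le b_j$ for columns. Both $\sum_ia_i$ and $\sum_jb_j$ are at most $2V(Q)$, and $g(i,j)^2\le a_ib_j$. Hence
$$\|F-\bar F_Q\|_Q\le2V(Q).\tag{10}$$

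Now let $Q,Q'$ be disjoint dyadic squares with sides $\ell\le\ell'$ that contain neighboring pixels. The translate $Q''$ of $Q$ by $\ell$ toward $Q'$ lies in $Q'$. Summing along lines gives $\ell\|\bar F_Q-\bar F_{Q''}\|\le V(Q\cup Q')$. By (10), $\ell\|\bar F_{Q''}-\bar F_{Q'}\|\le2V(Q')$. Thus
$$\ell\,\|\bar F_Q-\bar F_{Q'}\|\le3V(Q\cup Q').\tag{11}$$

*Step 3: intervals.* Let $\mathcal P$ be an interval of the path within one of the $q'/p'$ squares. Write it as the union of its maximal dyadic squares $Q_1,Q_2,\dots$, in path order, with sides $\ell_i$.

The parent of each $Q_i$ meets both $\mathcal P$ and its complement, so it contains an endpoint of $\mathcal P$. Each side length therefore occurs at most six times. No $Q_i$ lies between two strictly larger squares, since its parent would then lie in $\mathcal P$. So the sides are nondecreasing up to a largest square $Q_*$ and nonincreasing afterward.

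Before $Q_*$ we have $\sum_{i\le j}\ell_i\le12\ell_j$, and the symmetric bound holds after $Q_*$. Telescoping (11) toward $Q_*$ gives
$$\sum_i\ell_i\|\bar F_{Q_i}-\bar F_{Q_*}\|\le36\sum_jV(Q_j\cup Q_{j+1})\le72V(\mathcal P).$$
Together with (10), this yields $\|F-\bar F_{\mathcal P}\|_{\mathcal P}\le\|F-\bar F_{Q_*}\|_{\mathcal P}\le74V(\mathcal P)$.

*Step 4: the partition.* Let $V\le2\|F\|_{\rm TV}$ be the total variation on the enlarged grid. In each of the $q'/p'$ squares, scan the path and close the current interval when the next pixel would raise its variation above $V/m$.

Each closed interval, extended by that next pixel, has variation above $V/m$. These extended intervals have disjoint edge sets, so there are at most $m$ of them. The partition thus has at most $m+2q/p$ intervals. Its squared error is at most $74^2\sum_{\mathcal P}V(\mathcal P)^2\le74^2V^2/m$. ∎

**Lemma 3.** *Let $C^*\in\mathcal C_I(R,s)$ and $\beta\in(0,1)$. Let the rows of $F$ lie in the row space of $C^*$. There is a set $J^*$ with $|J^*|\le c_1I\beta^{-4}$ and $\|F-F_{J^*}\|\le\beta\|F\|$.*

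*Proof.* *Step 1: few intervals.* We find $F_1$ that is constant on $m_1\le cI\beta^{-2}$ intervals, with $\|F_1\|\le\|F\|$ and $\|F-F_1\|\le\beta\|F\|/2$. If $I=s$, take $F_1=F$. Otherwise $\mathcal I(C^*)\le I$. For a standard Gaussian vector $g$,
$$\|F\|_{\rm TV}=\sqrt{\pi/2}\;\mathbb E\|g^\top F\|_{\rm TV}\le\sqrt{\pi I/2}\;\mathbb E\|g^\top F\|\le\sqrt{\pi I/2}\,\|F\|.$$
Since also $q/p\le I$, Lemma 2 provides $F_1$.

*Step 2: few Haar vectors.* Let $\mathcal P$ be an interval, and let $h$ be the Haar vector attached to an interval $Q$. Then $\langle\mathbf 1_{\mathcal P},h\rangle=0$ unless $Q$ contains an endpoint of $\mathcal P$. In all cases,
$$|\langle\mathbf 1_{\mathcal P},h\rangle|\le\sqrt2\,\min(|Q|,|\mathcal P|)/\sqrt{|Q|}.$$
The intervals containing a given endpoint grow by a factor of at least $3/2$ at each level. Summing the geometric series and adding the constant vector gives $\sum_j|\langle\mathbf 1_{\mathcal P},h_j\rangle|\le c\sqrt{|\mathcal P|}$.

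By Cauchy–Schwarz over the $m_1$ intervals, $\sum_j\|F_1h_j\|\le c\sqrt{m_1}\|F\|$. Let $J^*$ index the $m_2$ largest terms of this sum. Then
$$\|F_1-(F_1)_{J^*}\|^2\le\frac1{m_2}\Big(\sum_j\|F_1h_j\|\Big)^2\le\frac{cm_1}{m_2}\|F\|^2 .$$
Take $m_2=\lceil4cm_1\beta^{-2}\rceil$, or all $N$ indices if that is fewer. Then $\|F-F_{J^*}\|\le\|F-(F_1)_{J^*}\|\le\beta\|F\|$. ∎

**Lemma 4.** *Let $C^*\in\mathcal C_I(R,s)$, $C\in\mathcal M(HR,Hm_0)$ and $\Delta=C^*-C$. Suppose that $G=D+Z$ and that, for some $u,\zeta\ge0$:*

- *(a) $\langle D,\Delta\rangle=u^2\ge\alpha\|\Delta\|^2$, and $|\langle D,F\rangle|\le u\|F\|$ for all $F$ with at most $(H+2)m_0$ jumps;*
- *(b) $|\langle Z,F\rangle|\le\zeta\|F\|$ for all $F\in\mathcal M$;*
- *(c) $\big|\sum_{j\in J}\rho_j-\|D_J\|^2\big|\le2\zeta\|D_J\|+\zeta^2$ for all $|J|\le M$.*

*Then the increment of the growth step satisfies $\|S\|^2\ge\alpha u^2/32-7\zeta^2$.*

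*Proof.* Assume $u>0$, since otherwise the claim is trivial. Put $F=(\mathrm{Id}-P)\Delta$. Because $PC=C$, we have $F=(\mathrm{Id}-P)C^*$. Thus Lemma 3 applies to $F$, however irregular $C$ is. Let $J^*$ be the resulting set, and put $J_1=J^*\setminus\widehat J$. Decompose
$$\Delta=P\Delta+F_{J^*\cap\widehat J}+F_{J_1}+(F-F_{J^*}).\tag{12}$$
Each term has norm at most $\|\Delta\|$, and the last has norm at most $\beta\|\Delta\|$.

*Step 1: directions already found.* The matrix $P\Delta$ lies in $\mathcal M$ and has at most $2s$ jumps outside $\mathcal J$. By the choice of $\mathcal J_1$,
$$\langle G,P\Delta\rangle\le\|PG\,\Pi(\mathcal J_1)\|\,\|\Delta\|\le\|S\|\,\|\Delta\|.$$
By (b), $\langle D,P\Delta\rangle\le(\|S\|+\zeta)\|\Delta\|$.

*Step 2: new directions.* The second term in (12) lies in $\mathcal M$, has rank at most $R$, and has Haar support in $\widehat J$. By von Neumann's trace inequality, its inner product with $G$ is at most $\|P'G_{\widehat J}\|\,\|\Delta\|\le\|S\|\,\|\Delta\|$. By (b), its inner product with $D$ is at most $(\|S\|+\zeta)\|\Delta\|$.

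*Step 3: coefficients missed by screening.* If $M=N$, then $J_1$ is empty. Otherwise $|J_1|\le\beta^2M$. Condition (a), applied to $D_{\widehat J}$, gives $\|D_{\widehat J}\|\le u$. Each score in $J_1$ is at most the average score in $\widehat J$. Using (c) twice,
$$(\|D_{J_1}\|-\zeta)^2-2\zeta^2\le\sum_{j\in J_1}\rho_j\le\frac{|J_1|}M\sum_{j\in\widehat J}\rho_j\le\beta^2(u+\zeta)^2 .$$
Since $\beta\le1/4$, this gives $\|D_{J_1}\|\le\beta u+3\zeta$. Hence $\langle D,F_{J_1}\rangle\le(\beta u+3\zeta)\|\Delta\|$.

*Step 4: combining the terms.* The last term in (12) has at most $m_0$ jumps. By (a), its inner product with $D$ is at most $\beta u\|\Delta\|$. Adding the four bounds and using $\|\Delta\|\le u/\sqrt\alpha$ gives
$$\sqrt\alpha\,u\le2\|S\|+2\beta u+5\zeta .$$
Since $\beta=\sqrt\alpha/4$, we obtain $\alpha u^2/4\le8\|S\|^2+50\zeta^2$, which implies the claim. ∎
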